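# Iterated Tikhonov regularization with an unknown modeling error: the optimal number of products with the exact operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large ill-posed equation $Tx=y$ is usually regularized after $T$ has been replaced by a discretization or low-rank approximation $T_h$. The standard theory requires a bound $h$ for $\|T-T_h\|$ and treats it as additional noise. For noise level $\delta$ and a source condition of order $\nu$, this gives the error $O((\delta+h)^{2\nu/(2\nu+1)})$. We show that very few products with $T$ and $T^*$ make the bound unnecessary and improve the rate.

Assume that $\|T\|\le1$, that $\delta$ is known, and that Tikhonov problems with $T_h$ can be solved. For $0<\nu\le i$, a variant of $i$-times iterated Tikhonov regularization that is given neither $h$ nor $\nu$ has the error $O(\delta^{2\nu/(2\nu+1)}+h^{2\nu})$ after $O(\log\log(1/\delta))$ products. With a larger number $K$ of products, $h$ is replaced by $h/K$. These rates follow from an oracle inequality that needs no source condition. We prove matching lower bounds, in the worst case over all dimensions, even for randomized methods that know $h$ and $\nu$. This determines the order of the number of products needed for order-optimal accuracy.

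## 1 Introduction

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces, and let $T\colon\mathcal X\to\mathcal Y$ be a linear operator, scaled so that $\|T\|\le1$. We wish to approximate the solution $x^\dagger$ of minimal norm of a consistent equation
$$Tx=y$$
from data $y^\delta$ with $\|y-y^\delta\|\le\delta$, where $\delta>0$ is known. When $x^\dagger$ belongs to the source set
$$\mathcal X_{\nu,\rho}=\{(T^*T)^\nu w:\ \|w\|\le\rho\},$$
the best worst-case error is of the order
$$\rho\,\varepsilon_*^{2\nu},\qquad \varepsilon_*:=(\delta/\rho)^{1/(2\nu+1)};$$
see [8]. We assume $\delta\le\rho$ whenever a source set is used.

In computations, $T$ is replaced by an operator $T_h$ for which regularized problems are cheap to solve. The classical analysis [15, 19, 21] requires a bound $h\ge\|T-T_h\|$ and in effect raises the noise level from $\delta$ to $\delta+h\|x^\dagger\|$. Bianchi, Donatelli, Furchì and Reichel follow this approach for iterated Tikhonov regularization based on the Arnoldi process [4] and on Golub–Kahan bidiagonalization [5]. Their parameter choice involves $h$ and an estimate of $\|x^\dagger\|$, and their rates in $\delta$ require $h\sim\delta$.

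These requirements are restrictive. It is therefore proposed in [5, Section 6] to set $h=0$ in the parameter choice, which permits much smaller subspaces. The justification given there rests on an identity that is reported to fail in all the computed examples. Information about the errors cannot in general simply be discarded [2, 24].

Two questions arise. Can one dispense with $h$ for an arbitrary approximation $T_h$? Must the modeling error count as noise? We answer both in the common situation in which products with $T$ and $T^*$ are expensive but possible. Only these products are counted. For $x^\dagger\in\mathcal X_{\nu,\rho}$, $0<\nu\le i$ and $h\le1$, we obtain the following results.

1. A method that uses none of $h$, $\nu$, $\rho$ has the error $O(\rho\varepsilon_*^{2\nu}+\rho h^{2\nu})$ after $O(\log\log(\rho/\delta))$ products. Thus the condition $h\lesssim\delta/\rho$ is relaxed to $h\lesssim(\delta/\rho)^{1/(2\nu+1)}$, and it need not be checked.

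2. If the method is continued to $K$ products, with $K$ above a threshold of the same order, its error is $O(\rho\varepsilon_*^{2\nu}+\rho(h/K)^{2\nu})$. No method does better in the worst case.

3. Let $N$ be the least number of products with which the order-optimal error can be guaranteed in all dimensions. Then $1+N$ is of the exact order
$$G(\varepsilon_*,h):=1+\frac h{\varepsilon_*}+\log\Bigl(1+\frac{\log(1/\varepsilon_*)}{\log(2+\varepsilon_*/h)}\Bigr).\tag{1}$$
This order is attained without knowledge of $h$ if $\varepsilon_*$ is known. For $h\ge\varepsilon_*$, it is attained without knowledge of $\varepsilon_*$ as well.

No constant depends on the dimension. The larger exponent $2i/(2i+1)$ stated in [4, 5] for $\nu=1$ comes with a constant that depends on the smallest eigenvalue of $T^*T$ present in $w$; see the appendix of [5].

Related results require more structure. No bound $h$ is needed when $T_h=QT$ with an orthogonal projector $Q$ [12]. For $T_h=QTP$, Plato and Vainikko [18] use known bounds for the projection errors and obtain the additional terms $\|T(I-P)\|^{\min\{2\nu,1\}}$ and $\|(I-Q)T\|^{\min\{2\nu,2\}}$. The closest method is that of Donatelli and Hanke [7], which also combines exact residuals with Tikhonov solves for $T_h$. It assumes $\|(T-T_h)x\|\le c\|Tx\|$ for all $x$, with a known $c<1/2$. This fails whenever $T_h$ has finite rank and $T$ does not.

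Rational Krylov methods [11] solve Tikhonov problems with $T$ itself. Multilevel methods [17, 22] and sliding methods [13] use known accuracies or Lipschitz constants. The term $h/\varepsilon_*$ in (1) is of the kind found in [13], and for $T_h=0$ the corresponding lower bound goes back to Nemirovsky [14]. To our knowledge, the oracle inequality for unknown $h$ and both bounds for the last term of (1) are new.

Section 2 fixes the notation and writes iterated Tikhonov regularization as a block system. Section 3 defines the method and states its convergence properties, and Section 4 describes a variant for known $\varepsilon_*$. Lower bounds are the subject of Section 5. Sections 6 and 7 contain examples and conclusions. The main proofs are collected in the appendix.

## 2 Preliminaries

Throughout, $i\ge1$ is a fixed integer and $m=i+1$. In the upper bounds, $C$ and $c$ denote positive constants that depend only on $i$. We put
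$$\Lambda(\eta)=\log\bigl(2+\max\{0,\log(1/\eta)\}\bigr).$$

**Assumptions 1.** We have $\|T\|\le1$, $\|T-T_h\|\le h$ with $0<h\le1$, and $\|Tx^\dagger-y^\delta\|\le\delta$. A method is given $T_h$, $y^\delta$ and $\delta$, and may carry out any computation with them. It accesses $T$ only through *products*, that is, evaluations of $Tx$ or $T^*v$. Arithmetic is exact.

### 2.1 Iterated Tikhonov regularization

We write the regularization parameter as $\alpha=\varepsilon^2$. The iterated Tikhonov solution for the exact operator is
$$x_\varepsilon=\sum_{r=1}^i\varepsilon^{2r-2}(T^*T+\varepsilon^2I)^{-r}T^*y^\delta .$$
Define
$$\psi(\varepsilon)=\|\varepsilon^{2i}(T^*T+\varepsilon^2I)^{-i}x^\dagger\|,\qquad \Phi(\varepsilon)=\psi(\varepsilon)+\delta/\varepsilon .$$
The spectral theorem gives the familiar bounds
$$\|x^\dagger-x_\varepsilon\|\le\psi(\varepsilon)+\frac{i\delta}{2\varepsilon},\qquad \psi(\varepsilon)\le\rho\varepsilon^{2\nu}\quad\text{if }x^\dagger\in\mathcal X_{\nu,\rho},\ 0<\nu\le i.\tag{2}$$
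Our benchmark is $\Phi$, which does not involve $T_h$. We also use the functional of Gfrerer [9] and Raus, on which the rules in [4, 5] are based:
$$F(\varepsilon)=\varepsilon^{2i+1}\bigl\langle(TT^*+\varepsilon^2I)^{-2i-1}y^\delta,y^\delta\bigr\rangle^{1/2}.$$

### 2.2 A block formulation

Consider the following equations for $z=(z_1,\dots,z_m)$, where $z_r=(d_r,v_r)\in\mathcal X\times\mathcal Y$:
$$\varepsilon d_r-T^*v_r=0,\qquad Td_r+\varepsilon v_r-\varepsilon v_{r-1}=0,\qquad r=1,\dots,m.\tag{3}$$
Here $\varepsilon v_0$ stands for $y^\delta$. We write (3) as $A_\varepsilon z=b$, with $b=((0,y^\delta),0,\dots,0)$ and
$$A_\varepsilon=\varepsilon(I-L)+S,\qquad (Sz)_r=(-T^*v_r,Td_r),$$
where $(Lz)_1=0$ and $(Lz)_r=(0,v_{r-1})$ for $r\ge2$. Product spaces carry the Hilbert norm.

The solution of (3) is $v_r=\varepsilon^{2r-1}(TT^*+\varepsilon^2I)^{-r}y^\delta$, $d_r=T^*v_r/\varepsilon$. It satisfies
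$$d_1+\dots+d_i=x_\varepsilon,\qquad \varepsilon\|z_m\|=F(\varepsilon).\tag{4}$$

Let $\tilde A_\varepsilon$ be defined like $A_\varepsilon$, with $T_h$ in place of $T$. Then $\|A_\varepsilon-\tilde A_\varepsilon\|\le h$. Applying $A_\varepsilon$ or its adjoint takes $2m$ products. Applying $\tilde A_\varepsilon^{-1}$ or its adjoint takes $m$ Tikhonov solves with $T_h$ and no products.

With an arbitrary pair $(\varepsilon,z)$ we associate the computable quantities
$$x=d_1+\dots+d_i,\qquad f=\varepsilon\|z_m\|,\qquad \Delta=\|b-A_\varepsilon z\|.$$
The pair is called *verified* if $4m\Delta\le f$. This test takes the place of the bound $h$.

## 3 The defect-corrected iterated Tikhonov method

### 3.1 Definition of the method

The method moves through verified pairs with decreasing parameters. Given $(\varepsilon,z)$ and $\varepsilon'<\varepsilon$, put $\kappa=(\varepsilon'/\varepsilon)^2$ and
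$$\pi_{r,s}=\binom{s-1}{r-1}\kappa^{r-1}(1-\kappa)^{s-r}\quad\text{for }1\le r\le s,$$
with $\pi_{r,s}=0$ otherwise. The *prediction* $z'$ for the parameter $\varepsilon'$ is
$$d_r'=\sum_{s=1}^m\pi_{r,s}d_s,\qquad v_r'=\sqrt\kappa\sum_{s=1}^m\pi_{r,s}v_s.\tag{5}$$
This is a truncated re-expansion of the resolvent, related to the extrapolation of Tikhonov solutions [10].

A *trial of length* $t\in\mathbb N$ sets $\varepsilon'=2^{-t}\varepsilon$, forms $z'$, and performs one step of iterative refinement, as in [6]:
$$z''=z'+\tilde A_{\varepsilon'}^{-1}(b-A_{\varepsilon'}z').\tag{6}$$
The trial *succeeds* if $(\varepsilon',z'')$ is verified and has $f>3\delta$. Otherwise it *fails*. A trial costs $4m$ products, including the test. To *adopt* a pair means to make it the current one.

---

**Algorithm 1.** The defect-corrected iterated Tikhonov method

**Input:** $T_h$, $y^\delta$, $\delta$, $i$, and routines for products with $T$ and $T^*$.

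**Output:** at any time, the vector $x$ of the current pair.

1. Set $\varepsilon=\varepsilon_0:=4m^2$, $d_r=0$ and $v_r=y^\delta/\varepsilon_0$ for all $r$. If $\|y^\delta\|\le3\delta$, stop.
2. Set $t=1$. While the trial of length $t$ succeeds, adopt its result and double $t$.
3. While $t>1$: halve $t$, and then carry out trials of length $t$, adopting each successful one, until one fails or $2m$ have succeeded.
4. Set $\varepsilon'=\varepsilon/2$ and form $z'$. For $a=\varepsilon',2\varepsilon',4\varepsilon',\dots$, apply $24m^3a/\varepsilon'$ steps of LSQR [16], started from zero, to
$$A_{\varepsilon'}\tilde A_a^{-1}u=b-A_{\varepsilon'}z',$$
and set $z''=z'+\tilde A_a^{-1}u$, until $(\varepsilon',z'')$ is verified. If this pair has $f>6\delta$, adopt it and repeat Step 4. Otherwise stop.

---

We will show that a trial yields a verified pair whenever $t$ is at most a fixed fraction of $\log(\varepsilon/h)$, up to an additive constant. The logarithmic distance from $\varepsilon$ to $h$ can therefore be reduced geometrically. Steps 2 and 3 find suitable lengths without knowing $h$, in the manner of an unbounded search [3]. Step 4 uses Golub–Kahan bidiagonalization to continue below $\varepsilon\approx h$. The number of Tikhonov solves with $T_h$ is at most a constant multiple of the number of products.

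### 3.2 Convergence results

**Theorem 1.** *Let Assumptions 1 hold. Then Algorithm 1 terminates and has the following properties.*

*(a) Steps 1–3 use at most $C\Lambda(\delta/\|x^\dagger\|)$ products, regardless of $h$. After these steps,*
$$\|x^\dagger-x\|\le C\inf_{h\le\eta\le1}\Phi(\eta).$$

*(b) For every $\eta\in(0,1]$, once $C\bigl(h/\eta+\Lambda(\eta)\bigr)$ products have been used or the algorithm has stopped, the current approximation satisfies*
$$\|x^\dagger-x\|\le C\,\Phi(\eta).$$

Part (b) holds for all $\eta$ in a single run. The modeling error affects only the number of products after which a given accuracy is reached.

**Corollary 2.** *Let Assumptions 1 hold, and let $x^\dagger\in\mathcal X_{\nu,\rho}$ with $0<\nu\le i$ and $\delta\le\rho$.*

*(a) Steps 1–3 use at most $C\Lambda(\delta/\rho)$ products and give*
$$\|x^\dagger-x\|\le C\rho\,(\varepsilon_*^{2\nu}+h^{2\nu}).$$

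*(b) If the algorithm is limited to $K\ge C\Lambda(\max\{h,\varepsilon_*\})$ products, then*
$$\|x^\dagger-x\|\le C\rho\,\bigl(\varepsilon_*^{2\nu}+(h/K)^{2\nu}\bigr).$$

*(c) The algorithm stops after at most $C\bigl(h/\varepsilon_*+\Lambda(\varepsilon_*)\bigr)$ products, with $\|x^\dagger-x\|\le C\rho\varepsilon_*^{2\nu}$.*

## 4 An alternative strategy for a known parameter

When $h$ is much smaller than $\varepsilon_*$, even the double logarithm is more than is needed. Suppose that $\varepsilon_*$ is known but $h$ is not. Let $J$ be the smallest integer with $\varepsilon_J:=2^{-J}\varepsilon_0\le\varepsilon_*$.

---

**Algorithm 2.** The method for known $\varepsilon_*$

1. Take the initial pair of Algorithm 1 and set $g=J$.
2. If $g<2m$, stop.
3. Carry out a trial of length $g$. If the result is verified, adopt it and stop.
4. Carry out a trial of length $t=\lfloor g/(2m)\rfloor$. If the result is verified, adopt it, replace $g$ by $g-t$, and go to Step 2. Otherwise return the result of Algorithm 1.

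---

**Proposition 3.** *Under the hypotheses of Corollary 2, Algorithm 2 uses at most $C\,G(\varepsilon_*,h)$ products and gives $\|x^\dagger-x\|\le C\rho\varepsilon_*^{2\nu}$.*

In particular, the number of products stays bounded as $\delta\to0$ if $h\le\varepsilon_*^{1+\gamma}$ for a fixed $\gamma>0$.

## 5 Lower bounds

We now admit randomized methods, and we let them know $h$, $\nu$ and $\rho$. Let $e_K$ be the infimum of the worst-case expected error over all measurable methods that use at most $K$ products. The worst case is taken over all problems, of any finite dimension, that satisfy Assumptions 1 and $x^\dagger\in\mathcal X_{\nu,\rho}$. Put $\theta=2\nu/(2\nu+1)$.

**Theorem 4.** *Let $\nu>0$, $0<\delta\le\rho$, $0<h\le1$ and $K\ge0$. There is $c_\nu>0$, depending only on $\nu$, such that*
$$e_K\ge c_\nu\,\rho\,\max\Bigl\{\varepsilon_*^{2\nu},\Bigl(\frac h{K+2}\Bigr)^{2\nu}\Bigr\}.\tag{7}$$
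*If $h\le1/4$, then also*
$$e_K\ge c_\nu\,\rho\,3^{-K}\,h^{2\nu(1-\theta^{K+1})}.\tag{8}$$

The bound (7) shows that Corollary 2(b) is order optimal. For $K=0$, the bound (8) is the classical rate $h^{2\nu/(2\nu+1)}$. For larger $K$, it shows that the exponent $2\nu$ can be approached only geometrically. This is the source of the double logarithm.

**Corollary 5.** *Let $\nu>0$, $0<\delta\le\rho$ and $0<h\le1$. There is $M_0=M_0(\nu)$ with the following property. For $M\ge M_0$, let $N$ be the least $K$ with $e_K\le M\rho\varepsilon_*^{2\nu}$. Then*
$$c_1\,G(\varepsilon_*,h)\le1+N\le c_2\,G(\varepsilon_*,h),$$
*where $c_1,c_2>0$ depend only on $\nu$ and $M$. With $i=\lceil\nu\rceil$, the upper bound is attained by Algorithm 2 and, if $h\ge\varepsilon_*$, by Algorithm 1.*

**Remark 1.** For $\nu\le1/2$, exact data and known $h$, the exponent in (8) is attained for every $K$. Use a sequential model correction in the spirit of [1]: let $x_{-1}=0$, $\eta_k=h^{1-\theta^{k+1}}$, and
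$$x_k=D_k^{-1}T_h^*\bigl(y-(T-T_h)x_{k-1}\bigr),\qquad D_k=T_h^*T_h+\eta_k^2I .$$
Since $\eta_k\ge h$, we have $T^*T\le2D_k$. The Löwner–Heinz inequality gives $\|\eta_k^2D_k^{-1}(T^*T)^\nu\|\le\sqrt2\,\eta_k^{2\nu}$. Hence
$$\|x^\dagger-x_k\|\le\sqrt2\,\rho\eta_k^{2\nu}+\frac h{2\eta_k}\|x^\dagger-x_{k-1}\|.$$
As $\eta_k^{2\nu+1}=h\eta_{k-1}^{2\nu}$ and $\eta_{-1}=1$, induction gives $\|x^\dagger-x_K\|\le3\rho\eta_K^{2\nu}$. Computing $x_K$ takes $K$ products.

## 6 Examples

The following examples are analytical.

**Example 1.** Let $T$ be a matrix with $\|T\|\le1$, and let $T_h$ be its approximation of rank $\ell$ from the Golub–Kahan or Arnoldi process, as in [4, 5]. The solves with $T_h$ then reduce to problems of order $\ell$. Suppose that $\|T-T_h\|\le\ell^{-a}$ and $x^\dagger\in\mathcal X_{\nu,1}$ with $0<\nu\le i$.

With this bound, the requirement $h\sim\delta$ leads to $\ell\sim\delta^{-1/a}$. By Corollary 2(a), the order-optimal error is already reached with
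$$\ell\sim\delta^{-1/(a(2\nu+1))}$$
and $O(\log\log(1/\delta))$ further products. For the Arnoldi process, only these further products involve the transpose of $T$.

**Example 2.** Let $T$ be compact with $\|T\|\le1$, and let $T_h=TP_n$, where $P_n$ are orthogonal projectors onto nested finite-dimensional subspaces with dense union. The analysis in [5] assumes that $(TP_n)^\dagger y\to x^\dagger$. Seidman [20] showed that this can fail.

Theorem 1(a) needs no such hypothesis. We have $\|T-TP_n\|\to0$, and $\psi(\eta)\to0$ as $\eta\to0$. Hence Steps 1–3 converge as $n\to\infty$ and $\delta\to0$, with no relation between $n$ and $\delta$. For $x^\dagger\in\mathcal X_{\nu,\rho}$ and $\nu\le i$, the discretization contributes $O(\rho\|T(I-P_n)\|^{2\nu})$. This exponent can exceed the limit $1$ in [18], because the products with $T^*$ take $x$ out of the range of $P_n$.

## 7 Conclusion

If $\delta$ is known and products with $T$ and $T^*$ are available, iterated Tikhonov regularization with an approximate operator needs no bound for the modeling error. The error bound for the exact operator is recovered for all $\alpha\ge h^2$ after a doubly logarithmic number of products. On Hölder source sets, formula (1) gives the worst-case order of the number of products needed for order-optimal accuracy.

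The constants have not been optimized and grow quickly with $i$. We have not tested the algorithms numerically.

## Appendix A

### A.1 Basic estimates

**Lemma A.1.** *For $0<\eta\le\varepsilon$,*

*(a) $\psi(\eta)\le\psi(\varepsilon)\le(\varepsilon/\eta)^{2i}\psi(\eta)$ and $F(\eta)\le F(\varepsilon)\le(\varepsilon/\eta)^{2i+1}F(\eta)$;*

*(b) $F(\varepsilon)\le\varepsilon\psi(\varepsilon)+\delta$;*

*(c) $\psi(\varepsilon)\le2^i\psi(\eta)+\sqrt2\,(F(\varepsilon)+\delta)/\eta$.*

*Proof.* Let $r_\varepsilon(\lambda)=\varepsilon^2/(\lambda+\varepsilon^2)$. Part (a) follows from $r_\eta\le r_\varepsilon\le(\varepsilon/\eta)^2r_\eta$.

Since $F(\varepsilon)=\|r_\varepsilon(TT^*)^{i+1/2}y^\delta\|$, the number $F(\varepsilon)$ differs by at most $\delta$ from $\|Tr_\varepsilon(T^*T)^{i+1/2}x^\dagger\|$. Together with $\lambda r_\varepsilon(\lambda)\le\varepsilon^2$, this gives (b).

For (c), split the spectrum of $T^*T$ at $\eta^2$. For $\lambda\le\eta^2$ we have $r_\varepsilon^i\le1\le2^ir_\eta^i$. For $\lambda>\eta^2$ we have $\lambda r_\varepsilon\ge\eta^2/2$, so $r_\varepsilon^i\le\sqrt2\,\eta^{-1}\lambda^{1/2}r_\varepsilon^{i+1/2}$. ∎

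**Lemma A.2.** *The norms of $A_\varepsilon^{-1}$ and $\tilde A_\varepsilon^{-1}$ are at most $m/\varepsilon$. Moreover, for any pair $(\varepsilon,z)$:*

*(a) If $5m\Delta\le F(\varepsilon)$, the pair is verified.*

*(b) If the pair is verified, then $\frac34f\le F(\varepsilon)\le\frac54f$ and $\|x^\dagger-x\|\le C\Phi(\varepsilon)$.*

*(c) If it is verified and $f>3\delta$, then $\delta<\varepsilon\psi(\varepsilon)$. If in addition $\varepsilon\le D\eta$ or $F(\varepsilon)\le D\delta$, for some $\eta>0$ and $D\ge1$, then $\|x^\dagger-x\|\le C_D\Phi(\eta)$. Here $C_D$ depends only on $D$ and $i$.*

*Proof.* The operator $S$ is skew-adjoint, so $\|(\varepsilon I+S)^{-1}\|\le1/\varepsilon$. We have $A_\varepsilon=(\varepsilon I+S)(I-W)$ with $W=\varepsilon(\varepsilon I+S)^{-1}L$. The operator $W$ has norm at most one and raises the block index, so $W^m=0$. The finite Neumann series gives $\|A_\varepsilon^{-1}\|\le m/\varepsilon$. The same argument applies to $\tilde A_\varepsilon$.

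Thus $\|z-A_\varepsilon^{-1}b\|\le m\Delta/\varepsilon$, and (4) yields
$$|f-F(\varepsilon)|\le m\Delta,\qquad \|x-x_\varepsilon\|\le\sqrt i\,m\Delta/\varepsilon .$$
The first inequality proves (a) and the first claim of (b). For a verified pair, $m\Delta\le F(\varepsilon)/3$. The error bound in (b) now follows from (2) and Lemma A.1(b).

In (c) we have $F(\varepsilon)>2\delta$, so $\delta<\varepsilon\psi(\varepsilon)$ by Lemma A.1(b). Hence $\|x^\dagger-x\|\le C\psi(\varepsilon)$. If $\varepsilon\le D\eta$, apply Lemma A.1(a). Otherwise $\eta<\varepsilon$ and $F(\varepsilon)\le D\delta$, and Lemma A.1(c) applies. ∎

The next lemma is the key to long steps. Its bound does not depend on $\varepsilon'$.

**Lemma A.3.** *If $(\varepsilon,z)$ is verified and $\varepsilon'<\varepsilon$, then the prediction (5) satisfies $\|b-A_{\varepsilon'}z'\|\le2F(\varepsilon)$.*

*Proof.* Put $w_0=y^\delta$ and $w_s=\varepsilon v_s$ for $s\ge1$. The blocks of $A_\varepsilon z-b$ are $(g_s,q_s)$, where
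$$g_s=\varepsilon d_s-T^*v_s,\qquad q_s=Td_s+w_s-w_{s-1}.$$
Mark the corresponding quantities for $(\varepsilon',z')$ with a prime. Since $\varepsilon'=\sqrt\kappa\,\varepsilon$, we have $w_0'=w_0$ and, for $r\ge1$,
$$w_r'=\kappa\sum_{s=1}^m\pi_{r,s}w_s,\qquad g_r'=\sqrt\kappa\sum_{s=1}^m\pi_{r,s}g_s .$$
Substituting $Td_s=q_s+w_{s-1}-w_s$ gives
$$q_r'=\sum_{s=1}^m\pi_{r,s}\bigl(q_s+w_{s-1}-(1-\kappa)w_s\bigr)-w_{r-1}' .$$

The coefficient of $w_0$ vanishes, because $\pi_{1,1}=1$ and $\pi_{r,1}=0$ for $r>1$. Pascal's rule
$$\pi_{r,s+1}=(1-\kappa)\pi_{r,s}+\kappa\pi_{r-1,s},\qquad r,s\ge1,$$
shows that the coefficients of $w_1,\dots,w_{m-1}$ vanish and that the coefficient of $w_m$ is $-\pi_{r,m+1}$. Hence
$$q_r'=\sum_{s=1}^m\pi_{r,s}q_s-\pi_{r,m+1}w_m .$$

For each $s$, the numbers $\pi_{r,s}$ are binomial probabilities, so their sum over $r$ is at most one. Therefore
$$\|b-A_{\varepsilon'}z'\|\le\sum_{s=1}^m\|(g_s,q_s)\|+\|w_m\|\le\sqrt m\,\Delta+f\le\tfrac54f\le2F(\varepsilon).\qquad∎$$

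**Lemma A.4.** *Let $(\varepsilon,z)$ be verified, and put $H=10m^2h$.*

*(a) A trial of length $t$ yields a verified pair if $\varepsilon\ge4^{mt}H$.*

*(b) One pass through Step 4 of Algorithm 1 yields a verified pair after at most $C(1+h/\varepsilon')$ products.*

*Proof.* Let $r'=b-A_{\varepsilon'}z'$, and let $\Delta''=\|b-A_{\varepsilon'}z''\|$.

(a) By (6), $b-A_{\varepsilon'}z''=(\tilde A_{\varepsilon'}-A_{\varepsilon'})\tilde A_{\varepsilon'}^{-1}r'$. Lemmas A.1–A.3 give
$$5m\Delta''\le\frac{10m^2h}{\varepsilon'}F(\varepsilon)\le\frac H{\varepsilon'}\,2^{(2i+1)t}F(\varepsilon')=\frac{4^{mt}H}{\varepsilon}F(\varepsilon').$$
Now apply Lemma A.2(a).

(b) Let $a\ge\max\{h,\varepsilon'\}$ and $E=A_{\varepsilon'}\tilde A_a^{-1}$. Since $\|A_{\varepsilon'}-\tilde A_a\|\le2a+h\le3a$, Lemma A.2 gives
$$\|E\|\le1+3m\le4m,\qquad \|E^{-1}\|\le1+3ma/\varepsilon'\le4ma/\varepsilon'.$$
The condition number $\chi$ of $E$ is thus at most $16m^2a/\varepsilon'$.

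After $n$ steps, LSQR minimizes $\|\phi(EE^*)r'\|$ over all polynomials $\phi$ of degree at most $n$ with $\phi(0)=1$. The Chebyshev bound gives
$$\Delta''\le2\Bigl(\frac{\chi-1}{\chi+1}\Bigr)^n\|r'\|\le2e^{-2n/\chi}\|r'\|.$$
For $n=24m^3a/\varepsilon'$ we have $2n/\chi\ge3m$. Also, $\|r'\|\le2F(\varepsilon)\le4^mF(\varepsilon')$. Since $m\ge2$,
$$5m\Delta''\le10m\,4^me^{-3m}F(\varepsilon')\le F(\varepsilon').$$
The loop over $a$ therefore ends with some $a\le2\max\{h,\varepsilon'\}$. The costs of its rounds form a geometric sequence, which proves the claim. ∎

### A.2 Proofs of the convergence results

*Proof of Theorem 1.* The initial pair has $f=\|y^\delta\|$ and $\Delta\le\sqrt m\,\|y^\delta\|/\varepsilon_0$, so it is verified. If the algorithm stops in Step 1, then $F(\varepsilon_0)\le3\delta$. Lemmas A.2(b) and A.1(c) then give $\|x^\dagger-x\|\le C\Phi(\eta)$ for all $\eta\le1$.

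Assume from now on that $\|y^\delta\|>3\delta$. Every current pair is then verified and has $f>3\delta$. By Lemma A.2(c), its parameter satisfies
$$\delta<\varepsilon\psi(\varepsilon)\le\varepsilon\|x^\dagger\|.\tag{A.1}$$
Each adoption at least halves $\varepsilon$. Together with Lemma A.4(b), this shows that the algorithm terminates.

*The parameter after Step 3.* Let $\varepsilon_\delta$ be the largest $\varepsilon\in(0,\varepsilon_0]$ with $F(\varepsilon)\le4\delta$. It exists by continuity and Lemma A.1(b). Put $\hat\varepsilon=\max\{H,\varepsilon_\delta\}$.

Suppose that a trial of length $t$ fails. If its result is not verified, then $\varepsilon<4^{mt}H$ by Lemma A.4(a). If it is verified, then $F(2^{-t}\varepsilon)\le\frac54\cdot3\delta$, so $\varepsilon\le2^t\varepsilon_\delta$. In both cases
$$\varepsilon\le4^{mt}\hat\varepsilon.\tag{A.2}$$
In particular, (A.2) holds at the end of Step 2.

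In Step 3, the round with length $t$ starts from $\varepsilon\le4^{2mt}\hat\varepsilon$. It ends either with a failure or with $2m$ successes, which divide $\varepsilon$ by $4^{mt}$. So (A.2) holds after every round, and Step 3 ends with
$$\varepsilon\le4^m\max\{H,\varepsilon_\delta\}.\tag{A.3}$$

*Proof of (a).* After $l$ successes in Step 2 we have $\varepsilon=2^{1-2^l}\varepsilon_0$. If Step 2 has exactly $l$ successes, Steps 2 and 3 consist of at most $1+(2m+1)l$ trials. By (A.1), $l\le C\Lambda(\delta/\|x^\dagger\|)$, which gives the number of products.

By (A.3) and Lemma A.1(a), either $\varepsilon\le Ch$ or $F(\varepsilon)\le C\delta$. Lemma A.2(c) gives the error bound for every $\eta\ge h$.

*Proof of (b).* We claim that
$$\text{within }C\bigl(h/\eta+\Lambda(\eta)\bigr)\text{ products, the algorithm stops or reaches }\varepsilon\le\eta.\tag{A.4}$$
As long as $\varepsilon>\eta$, the number of successes in Step 2 is at most $C\Lambda(\eta)$. Steps 2 and 3 therefore contribute at most $C\Lambda(\eta)$ products before the event in (A.4) occurs.

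By (A.3), the $k$th pass through Step 4 has $\varepsilon'\le\max\{H,\varepsilon_\delta\}$ when $k\ge2m$. A pass with $\varepsilon'\le\varepsilon_\delta$ has $f\le\frac43\cdot4\delta<6\delta$ and is the last one. Hence at most $2m$ passes have $\varepsilon'>H$. By Lemma A.4(b), each of these costs at most $C$ products, and every other pass costs at most $Ch/\varepsilon'$. The passes that start from $\varepsilon>\eta$ have $\varepsilon'>\eta/2$. Summing a geometric series proves (A.4).

Once $\varepsilon\le\eta$, Lemma A.2(c) applies to the current pair and to all later ones. If the algorithm stops in Step 4, then $F(\varepsilon/2)\le\frac54\cdot6\delta$. Hence $F(\varepsilon)\le C\delta$, and Lemma A.2(c) applies again. ∎

*Proof of Corollary 2.* By (2), $\Phi(\eta)\le2\rho\eta^{2\nu}$ for $\eta\ge\varepsilon_*$. Also $\|x^\dagger\|\le\rho$. Part (a) follows from Theorem 1(a) with $\eta=\max\{h,\varepsilon_*\}$.

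For (b), let $C_0\ge1$ be the constant in the product count of Theorem 1(b), and take
$$\eta=\min\bigl\{1,\max\{\varepsilon_*,2C_0h/K\}\bigr\}.$$
If $K\ge2C_0$, then $C_0h/\eta\le K/2$. Since $\eta\ge\max\{h,\varepsilon_*\}/K$,
$$\Lambda(\eta)\le\Lambda(\max\{h,\varepsilon_*\})+\log(1+\log K).$$
Thus $C_0\Lambda(\eta)\le K/2$ when the constant in the hypothesis on $K$ is large enough. Theorem 1(b) now applies.

For (c), the case of a stop in Step 1 is covered by Theorem 1(b). Otherwise (A.1) and (2) show that every current parameter exceeds $\varepsilon_*$. By (A.4) with $\eta=\varepsilon_*$, the algorithm stops within the stated number of products. Theorem 1(b) gives the error bound. ∎

*Proof of Proposition 3.* In Algorithm 2, the current parameter is $2^g\varepsilon_J$, and $\varepsilon_*/2<\varepsilon_J\le\varepsilon_*$. A stop in Step 2 or 3 returns a verified pair with $\varepsilon_J\le\varepsilon\le4^m\varepsilon_J$. Its error is at most $C\rho\varepsilon_*^{2\nu}$ by Lemma A.2(b) and (2). If Algorithm 1 is called, Corollary 2(c) gives the same bound.

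Initially $g=J\le C(1+\log(1/\varepsilon_*))$. Each completed round multiplies $g$ by at most $1-1/(4m)$. So there are at most $C\Lambda(\varepsilon_*)$ rounds.

If $H>\varepsilon_J$, then $h\ge c\,\varepsilon_*$, and therefore $h/\varepsilon_*+\Lambda(\varepsilon_*)\le C\,G(\varepsilon_*,h)$. This covers both the rounds and a possible call of Algorithm 1.

Let $H\le\varepsilon_J$. Since $2mt\le g$ in Step 4, Lemma A.4(a) shows that the result of this step is always verified. The result of Step 3 is verified as soon as $4^{mg}\le\varepsilon_J/H$. The algorithm thus stops once $g$ is below
$$\max\Bigl\{2m,\ \frac1{2m}\log_2\frac{\varepsilon_J}H\Bigr\}\ge c\log(2+\varepsilon_*/h).$$
The geometric decrease of $g$ now bounds the number of rounds by $C\,G(\varepsilon_*,h)$. ∎

### A.3 Proofs of the lower bounds

Put $p=2\nu$. We hide a bidiagonal matrix by random rotations, a device that is standard in lower bounds for optimization; see, e.g., [23].

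**Lemma A.5.** *Let $B$ be an invertible lower bidiagonal matrix with indices $0,\dots,K+1$, and let $\tilde B$ be diagonal. Assume that $\|B\|\le1$ and $\|B-\tilde B\|\le h$. Let $\xi=(B^*B)^\nu\omega$ with $\|\omega\|\le\rho$, and assume that $B\xi=(\beta,0,\dots,0)^*$. Then $e_K\ge|\xi_{K+1}|/2$.*

*Proof.* Let $\mathcal X=\mathcal Y=(\mathbb R^n)^{K+2}$ with $n$ large. Let $O_0,\dots,O_K$ be independent Haar-distributed orthogonal matrices of order $n$. Define
$$(Tx)_j=B_{j,j}x_j+B_{j,j-1}O_{j-1}x_{j-1},\qquad T_h=\tilde B\otimes I,$$
where the second term is absent for $j=0$. Fix a unit vector $\phi_0\in\mathbb R^n$, put $\phi_{j+1}=O_j\phi_j$, and take $y^\delta=y=(\beta\phi_0,0,\dots,0)$.

The orthogonal matrix $U=\operatorname{diag}(I,O_0,O_1O_0,\dots)$ commutes with $T_h$, and $T=U(B\otimes I)U^*$. Hence Assumptions 1 hold, and $x^\dagger=(\xi_j\phi_j)_j$ belongs to $\mathcal X_{\nu,\rho}$. Neither $T_h$ nor $y$ depends on the $O_j$.

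Condition on the internal randomness of the method. One product can be simulated by a *round* in which, for each $j$, the method chooses a vector $u$ and learns either $O_ju$ or $O_j^*u$. Let $\mathcal F_k$ be the information after $k$ rounds, and let $V_{j,k}$ be the subspace on which $O_j$ is then known. Giving the method more information if necessary, we may assume that each new $u$ is a unit vector orthogonal to $V_{j,k}$ in the first case and to $O_jV_{j,k}$ in the second. Then $\dim V_{j,k}=k$.

By the invariance of Haar measure and induction on $k$, the $O_j$ are conditionally independent given $\mathcal F_k$. Each is uniformly distributed among the orthogonal matrices with the known restriction to $V_{j,k}$.

Let $\mu_k$ be the supremum of $\mathbb E\langle u,\phi_j\rangle^2$ over all $j>k$ and all $\mathcal F_k$-measurable unit vectors $u$. Clearly $\mu_0=1/n$. Let $j>k\ge1$, and let $P$ be the orthogonal projector onto $V_{j-1,k}$. This space has an orthonormal basis of $k$ vectors, each equal to $u'$ or $O_{j-1}^*u'$ for an $\mathcal F_{k-1}$-measurable unit vector $u'$. The inner product of such a basis vector with $\phi_{j-1}$ is $\langle u',\phi_{j-1}\rangle$ or $\langle u',\phi_j\rangle$. Since $j-1>k-1$,
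$$\mathbb E\|P\phi_{j-1}\|^2\le2k\mu_{k-1}.$$

The vector $\phi_{j-1}$ depends only on $O_0,\dots,O_{j-2}$. Given $\mathcal F_k$ and $\phi_{j-1}$, the vector $\phi_j$ is therefore the sum of the fixed vector $O_{j-1}P\phi_{j-1}$ and a rotation-invariant random vector of norm at most one in a space of dimension $n-k$. It follows that
$$\mu_k\le2k\mu_{k-1}+\frac1{n-k}.$$
Thus $\mu_K\le1/2$ when $n$ is large enough, independently of the method.

The last block of the output is a multiple of an $\mathcal F_K$-measurable unit vector $u$. The error is therefore at least
$$|\xi_{K+1}|\bigl(1-\langle u,\phi_{K+1}\rangle^2\bigr)^{1/2}\ge|\xi_{K+1}|\bigl(1-\langle u,\phi_{K+1}\rangle^2\bigr).$$
Its expectation is at least $|\xi_{K+1}|/2$. So some choice of the $O_j$ has at least this expected error. ∎

*Proof of Theorem 4.* For the first term in (7), take the scalar problem $T=T_h=\varepsilon_*$ and $y^\delta=0$. Both $x^\dagger=\pm\rho\varepsilon_*^p$ are admissible, so $e_K\ge\rho\varepsilon_*^p$.

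*The second term in (7).* Let $n=K+2$, and for $j=1,\dots,n$ put $t_j=2j-1$ and $s_j=ht_j/(2n)$. Let $\ell_j$ be the Lagrange polynomials for the nodes $s_j^2$. The product formula for the cosine gives
$$|\ell_j(0)|^{-1}=\prod_{k\le n,\,k\ne j}\Bigl|1-\frac{t_j^2}{t_k^2}\Bigr|\ge\lim_{t\to t_j}\frac{|\cos(\pi t/2)|}{|1-t^2/t_j^2|}=\frac{\pi t_j}4,$$
since the omitted factors with $k>n$ lie in $(0,1)$. Consequently,
$$\Gamma:=\sum_{j=1}^n|\ell_j(0)|s_j^{-p}\le\frac4\pi\Bigl(\frac{2n}h\Bigr)^p\sum_{j=1}^\infty t_j^{-1-p},$$
and the series converges.

Let $\Sigma=\operatorname{diag}(s_j)$, $w_j=\rho\,(|\ell_j(0)|s_j^{-p}/\Gamma)^{1/2}$ and $\bar x=\Sigma^pw$. Then $\|w\|=\rho$. The $s_j$ are distinct and the $w_j$ are nonzero. Golub–Kahan bidiagonalization of $\Sigma$, started with $\Sigma\bar x$, therefore yields orthogonal matrices $U,V$ of order $n$ for which $B=U^*\Sigma V$ is lower bidiagonal. Lemma A.5 applies with $\tilde B=0$ and $\xi=V^*\bar x$.

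The first $n-1$ columns of $V$ span the same space as $\Sigma^2\bar x,\dots,\Sigma^{2(n-1)}\bar x$. Hence $|\xi_{K+1}|=\|q(\Sigma^2)\bar x\|$ for a polynomial $q$ of degree at most $n-1$ with $q(0)=1$. By the Cauchy–Schwarz inequality,
$$1=\sum_j\ell_j(0)q(s_j^2)\le|\xi_{K+1}|\Bigl(\sum_j\frac{\ell_j(0)^2}{\bar x_j^2}\Bigr)^{1/2}=|\xi_{K+1}|\,\frac\Gamma\rho .$$
This proves (7).

*The bound (8).* Let $a_j=2h(4h)^{-\theta^j}$. Then
$$\tfrac12=a_0\ge a_1\ge\dots\ge2h,\qquad a_{j+1}^{p+1}=2h\,a_j^p.\tag{A.5}$$
Let $\tilde B=\operatorname{diag}(a_0,\dots,a_{K+1})$. Let $B$ have the same diagonal and the entries $-h$ on the subdiagonal. Then $\|B\|\le1$ and $\|B-\tilde B\|=h$.

We claim that every singular triplet $Bv=\sigma u$, $B^*u=\sigma v$, with unit vectors $u$ and $v$, satisfies
$$|u_0|\le(4\sigma)^{p+1}.\tag{A.6}$$
We may assume $u_0>0$. With $v_{-1}=u_{K+2}=0$, the equations read
$$a_jv_j=\sigma u_j+hv_{j-1},\qquad hu_{j+1}=a_ju_j-\sigma v_j,\qquad 0\le j\le K+1.$$
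Let $l$ be the number of indices $j\le K+1$ with $a_j\ge2\sigma$. We show by induction that, for $j<l$,
$$v_j\le u_j,\qquad u_{j+1}\ge\frac{a_j}{2h}\,u_j\ge u_j>0 .$$
For $j=0$, the first equation gives $v_0\le u_0/2$. For $j\ge1$, it gives $v_j\le\frac12u_j+\frac12u_{j-1}\le u_j$, since $\sigma$ and $h$ are at most $a_j/2$. In either case, the second equation gives $hu_{j+1}\ge(a_j-\sigma)u_j\ge a_ju_j/2$. This completes the induction.

Because $u_{K+2}=0$, we must have $l\le K+1$, and so $a_l<2\sigma$. By (A.5),
$$u_0\le\prod_{j<l}\frac{2h}{a_j}=\Bigl(\frac{a_l}{a_0}\Bigr)^{p+1}\le(4\sigma)^{p+1},$$
which is (A.6).

Now let $\beta=\rho\,4^{-p-1}(K+2)^{-1/2}$ and $\xi=B^{-1}(\beta,0,\dots,0)^*$. Summing over the $K+2$ singular triplets and using (A.6), we obtain
$$\|(B^*B)^{-\nu}\xi\|^2=\beta^2\sum\frac{u_0^2}{\sigma^{2p+2}}\le\rho^2 .$$
So Lemma A.5 applies. Forward substitution gives $\xi_0=2\beta$ and, by (A.5),
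$$\frac{\xi_{j+1}}{\xi_j}=\frac h{a_{j+1}}=\frac12\Bigl(\frac{a_{j+1}}{a_j}\Bigr)^p .$$
Therefore
$$\xi_{K+1}=\beta\,2^{-K}(2a_{K+1})^p=\beta\,2^{-K}(4h)^{p(1-\theta^{K+1})}.$$
Since $2^{-K}(K+2)^{-1/2}\ge3^{-K}/\sqrt2$, this proves (8). ∎

*Proof of Corollary 5.* The upper bound is Proposition 3 with $i=\lceil\nu\rceil$. For $h\ge\varepsilon_*$, the quantity $G(\varepsilon_*,h)$ is of the same order as $h/\varepsilon_*+\Lambda(\varepsilon_*)$, so Corollary 2(c) gives the claim about Algorithm 1.

In the rest of the proof, constants depend on $\nu$ and $M$. The bound (7) gives $N+2\ge c\,h/\varepsilon_*$.

Put $h'=\min\{h,\varepsilon_*/4\}$. Every problem that is admissible for $h'$ is admissible for $h$, so (8) may be used with $h'$. Taking logarithms yields
$$\theta^{N+1}\log(1/h')\le\log(\varepsilon_*/h')+C(N+1).$$
We have $\log4\le\log(\varepsilon_*/h')\le2\log(2+\varepsilon_*/h)$. Dividing by $\log(\varepsilon_*/h')$, we obtain
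$$1+\frac{\log(1/\varepsilon_*)}{2\log(2+\varepsilon_*/h)}\le\frac{\log(1/h')}{\log(\varepsilon_*/h')}\le C(N+1)\,\theta^{-N-1}.$$
Taking logarithms once more bounds the last term of (1) by $C(N+1)$. ∎
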